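# The Stability Constant of a Graph Network that Counts Triangles Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph network accepts graphs of every size, so its stability is governed by the supremum of its Lipschitz constants over all graphs. We ask whether this number can be computed when degrees are bounded. For plain message passing with smooth activations, or with finitely many input values, it can be computed to any precision. Once each node is also told how many triangles contain it, the number cannot be approximated within any constant factor. On graphs of degree at most 17, distinguishing a Euclidean constant of at most $\varepsilon$ from one of at least $1-\varepsilon$ is as hard as the halting problem. Every sound certification method is therefore loose, on some networks, by a factor exponential in the depth. Moreover, no effectively listed family of 1-Lipschitz networks of this kind approximates all the others uniformly over nodes and graphs, in contrast to recent universality theorems for multilayer perceptrons. The inapproximability also holds for the mean output of plain message passing with random node features.

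## 1 Introduction

Lipschitz bounds are a standard way to guarantee that a neural network is stable. For a ReLU network on a Euclidean space, the best constant is NP-hard to find [24]. It can nevertheless be computed exactly [14] and bounded by semidefinite programming [11]. One may also build the guarantee into the architecture by bounding the spectral norm of every weight matrix. Anil, Lucas and Grosse [2] asked whether such networks approximate all 1-Lipschitz functions, and this was recently answered affirmatively [13, 19]. In the Euclidean setting, then, tight certification is only a matter of resources.

A graph network defines a different map on every graph, and one wants a guarantee that holds for all of them. In [12], stability bounds are derived from the frequency responses of the filters. In [16], Lipschitz estimates that are uniform in the input size are used to prove generalization to larger inputs. In [20], size-independent constants enter the analysis of networks with random node features. Formal verification over infinite families of graphs has been studied as well. Exact reachability questions can be undecidable when global readouts or unbounded degrees are allowed [22, 4], while node-level reachability and robustness are decidable for bounded degrees [22].

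These results leave open whether size-independent stability bounds can be made tight, even for local networks on graphs of bounded degree. The Euclidean norm couples the perturbations at all nodes, so inspecting finitely many neighbourhoods does not determine the constant. They also leave open whether the universality theorems of [13, 19] have counterparts for expressive graph architectures, such as those that count substructures [3, 5].

Our negative answers rest on the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick [6, 7], which refuted the Aldous–Lyons conjecture [1]. The closest earlier application is by Lyons, Terlov and Vidnyánszky [17], who showed that the size of a graph needed to approximate given neighbourhood statistics has no computable bound. Two further steps are needed here. We show that colour refinement with triangle counts already detects the undecidable statistics, at an absolute degree bound. We then turn a gap in those statistics into an arbitrarily large gap between operator norms.

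Section 2 fixes the setting, and Section 3 gives the algorithm for plain message passing. Section 4 proves that triangle counts make approximation impossible. Section 5 treats architectures that are certified by design, and Section 6 treats random features. Proofs are given in the appendices.

## 2 Graph Networks and their Stability Constants

**Graphs and Signals:** For $D\ge2$, let $\mathcal G_D$ be the class of nonempty finite simple graphs $G=(V,E)$ of maximum degree at most $D$. A ball of radius $r$ in such a graph has at most $D^{r+1}$ vertices. We write $t(v)$ for the number of triangles containing $v$. A signal is an element $x\in(I^d)^V$. The input set $I$ is either $[0,1]$ or a finite set of rationals in $[0,1]$ containing $0$ and $1$. The norm $\|\cdot\|_p$ is taken over all nodes and channels, and $p$ is always rational or infinite.

**Activations:** The activation $\sigma$ is either ReLU or **smooth**. By smooth we mean that $\sigma$ is $C^1$ and not a polynomial, and that $\sigma$ and $\sigma'$ are computable real functions. This covers tanh, the sigmoid, softplus and GELU.

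**Networks:** A network $F$ of depth $\ell\ge1$ performs the updates
$$z_v^{j+1}=\varphi_j\Big(z_v^j,\ \sum_{u\sim v}z_u^j\Big),\qquad 0\le j<\ell,$$
and outputs $F_G(x)_v=z_v^\ell\in\mathbb R^m$. Each $\varphi_j$ is a multilayer perceptron with activation $\sigma$, rational weights and an affine last layer. The network is **plain** if $z_v^0=x_v$, and **triangle-aware** if $z_v^0=(x_v,t(v))$. Triangle counts are among the simplest features used to go beyond plain message passing [3, 5, 25].

**Stability Constants:** For a given degree bound $D$, we set
$$\operatorname{Lip}_p(F)=\sup_{G\in\mathcal G_D}\ \sup_{x\ne x'}\frac{\|F_G(x)-F_G(x')\|_p}{\|x-x'\|_p}.$$
We call such a quantity **computable** if an algorithm, given the network and a rational $\varepsilon>0$, finds it to within $\varepsilon$.

**Certifiers:** A certifier is an algorithm that, given $F$, prints a finite or infinite list of rational upper bounds for $\operatorname{Lip}_p(F)$. There is no limit on its running time. Products of layerwise bounds and hierarchies of convex relaxations are examples. So is a search through all proofs of a sound, effectively axiomatized theory.

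Locality alone gives the following baseline, proved in Appendix B.

**Proposition 2.1.** *For plain and triangle-aware networks, $\operatorname{Lip}_1$ and $\operatorname{Lip}_\infty$ are computable. There is also a computable quantity $\kappa(F)$ such that, for all $p$,*
$$\kappa(F)\le\operatorname{Lip}_p(F)\le\max(d,m)\,D^{\ell+1}\,\kappa(F).$$

For $1<p<\infty$, a factor exponential in the depth is thus always achievable. The question is whether an algorithm can do better.

## 3 Guarantees for Plain Message Passing

For plain networks the loss can be removed, as we prove in Appendix C.

**Theorem 3.1.** *Let $1\le p<\infty$. Assume that $\sigma$ is smooth or that $I$ is finite. Then $\operatorname{Lip}_p$ is computable for plain networks.*

The algorithm constructs a finite list of graphs and signals that witness the constant to the required accuracy. Such a list exists because the local statistics visible to a plain network are constrained only by finitely many linear balance equations. For continuous inputs we also need to show that a nearly worst perturbation can be chosen from a finite alphabet that does not depend on the graph.

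## 4 Networks that Count Triangles

Throughout Sections 4–6, fix $D\ge17$, an exponent $1<p<\infty$, and any activation and input set allowed in Section 2. Our main result is proved in Appendix F.

**Theorem 4.1.** *There is an algorithm that, given a Turing machine $M$ and a rational $\varepsilon\in(0,1/2)$, outputs a triangle-aware network $F$ with scalar input and output such that*
$$\operatorname{Lip}_p(F)\ge1-\varepsilon\ \text{ if $M$ halts},\qquad \operatorname{Lip}_p(F)\le\varepsilon\ \text{ if $M$ does not halt}.$$

Hence no algorithm approximates $\operatorname{Lip}_p$ within a constant factor or, after rescaling, within a constant additive error. Nor is there a computable bound on the size of a graph that witnesses half of the constant. By Proposition 2.1, the range of $p$ in the theorem cannot be enlarged.

The first ingredient is a local rule that a triangle-aware network can check. It is stated in terms of colour refinement, which is reviewed in Appendix A, and proved in Appendix D.

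**Proposition 4.2.** *From $M$ one can compute an integer $r\ge1$, a rational $\delta>0$ and a rule that declares each vertex of each $G\in\mathcal G_D$ good or bad. The rule depends only on the depth-$r$ colour of the vertex for the initial labels $t(\cdot)$, and it has the following properties.*

1. *If $M$ halts, there are graphs in $\mathcal G_{17}$ without isolated vertices in which the fraction of bad vertices is arbitrarily small.*
2. *If $M$ does not halt, every graph in $\mathcal G_D$ has at least $\delta|V|$ bad vertices.*

The second ingredient is a diffusion that is absorbed at bad vertices. Let $L_G$ be the unnormalized Laplacian and $\Pi_G$ the coordinate projection onto the good vertices. Define
$$T_G=\Pi_G\Big(\mathrm{Id}-\frac{L_G}{2D}\Big)\Pi_G. \tag{1}$$
Property 2 applies to all induced subgraphs, so it forces every set of good vertices to have a large boundary. This produces a spectral gap, as shown in Appendix E.

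**Lemma 4.3.** *From $M$ one can compute a rational $\gamma\in(0,1)$ with the following properties.*

1. *If $M$ halts, then for every $k\ge1$ there are graphs on which $T_G^k\mathbf 1$ equals $1$ at a fraction of the vertices arbitrarily close to one.*
2. *If $M$ does not halt, then $\|T_G\|_{p\to p}\le1-\gamma$ for all $G\in\mathcal G_D$.*

The network in Theorem 4.1 evaluates the rule and then applies $T_G^k$. Letting $k$ vary shows that exponential looseness cannot be avoided. The proof is also in Appendix F.

**Theorem 4.4.** *For every certifier there are $c<1$, an integer $\ell_0$ and a computable sequence of triangle-aware networks $F_k$ of depth $\ell_0+k$ such that*
$$\operatorname{Lip}_p(F_k)\le2c^k\qquad\text{for all }k\ge1,$$
*while the certifier never prints a bound below $1/2$ for any $F_k$.*

For ReLU, the threshold $1/2$ can be replaced by $1$. On these networks the certifier cannot improve on the observation that each diffusion step is nonexpansive.

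**Remark 4.5.** The obstruction also applies to perturbations of edge weights in the Frobenius norm. Take $p=2$ and $I=[0,1]$. Feed the network of Theorem 4.1 with the weighted degrees $x_v=D^{-1}\sum_{e\ni v}w_e$, where $w\in[0,1]^E$, and keep the triangle counts of the underlying graph. The Lipschitz constant with respect to $w$ is then at least $D^{-3/2}-\varepsilon$ if $M$ halts, and at most $\varepsilon$ otherwise.

## 5 Certified Architectures

One might hope to avoid Theorem 4.4 by using only networks that are stable by construction. Call a family of networks **certified** if an algorithm lists its members and every member satisfies $\operatorname{Lip}_p\le1$. This includes any family defined by a checkable sufficient condition on rational weights. For networks with scalar input and output, let
$$\operatorname{dist}(\Phi,\Psi)=\sup_{G\in\mathcal G_D}\ \sup_x\ \max_v|\Phi_G(x)_v-\Psi_G(x)_v|.$$

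Under the assumptions of Theorem 3.1, the plain networks with $\operatorname{Lip}_p<1$ form a certified family. It approximates every plain 1-Lipschitz network $\Phi$, since it contains $(1-1/n)\Phi$. With triangle counts, no certified family has this property. The following is proved in Appendix G.

**Theorem 5.1.** *Let $\mathcal F$ be a certified family of triangle-aware networks with scalar input and output, and let $B\ge2$ be an integer. There is a triangle-aware network $\Phi$ with $\operatorname{Lip}_p(\Phi)\le1$ and outputs bounded in modulus by $B+1$ such that*
$$\operatorname{dist}(\Phi,\Psi)\ge B-1\qquad\text{for every }\Psi\in\mathcal F.$$

For large $B$, no member of the family is appreciably closer to $\Phi$ than the zero network, whatever its width or depth. The proof uses the architecture of $\Psi$ only to compute $\operatorname{dist}(\Phi,\Psi)$. It therefore applies to certified families of any other computable local architecture.

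## 6 Random Node Features

Random features are another common way to strengthen message passing [23]. A **random-feature network** starts from $z_v^0=(x_v,\omega_v)$, where the $\omega_v$ are independent and uniform on $\{1,\dots,N\}$. The integer $N$ is part of the description of the network. It receives no structural features, and its prediction is the mean output
$$\bar F_G(x)=\mathbb E_\omega F_G(x,\omega).$$
Random labels let a network recognize short closed walks, which gives the next result (Appendix H).

**Theorem 6.1.** *Theorems 4.1 and 4.4 remain true with the mean outputs of random-feature networks in place of triangle-aware networks.*

## 7 Discussion

For smooth activations, and for ReLU with finitely many input values, a single structural feature separates computable stability constants from inapproximable ones. For triangle-aware networks, every certification method is exponentially loose on some sequence of networks, and no certified architecture is uniformly universal.

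The results have three limitations.

- Theorem 3.1 does not cover plain ReLU networks with continuous inputs, because its proof uses continuity of the Jacobian. We leave that case open. The negative results do hold for ReLU with continuous inputs.
- Theorem 5.1 concerns accuracy at every node. It makes no claim about approximation in mean square over the nodes.
- The hard networks are worst-case constructions. Good certificates may well exist for particular trained networks or narrower classes of graphs.

We have not tried to optimize the degree bound 17.

## A Some Concepts from Graph and Group Theory

**Colour Refinement:** Let $\Sigma$ be a finite set of labels. Put $\mathcal C_0=\Sigma$, and let $\mathcal C_{j+1}$ consist of all pairs of a label and a multiset of at most $D$ elements of $\mathcal C_j$. In a labelled graph, $c_0(v)$ is the label of $v$, and
$$c_{j+1}(v)=\big(c_0(v),\{\!\{c_j(u):u\sim v\}\!\}\big).$$
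We call $c_j(v)$ the depth-$j$ colour of $v$. Every $c\in\mathcal C_j$ has truncations $c|_i\in\mathcal C_i$ for $i\le j$, defined recursively, and $c_j(v)|_i=c_i(v)$. The colour $c_j(v)$ carries the same information as the radius-$j$ ball around $v$ in the universal cover. By induction, the state $z_v^j$ of a network is a function of $c_j(v)$ for the labels $z^0$ [18].

**Sparse Matrices:** A matrix is $\beta$-sparse if every row and every column has at most $\beta$ nonzero entries. If these entries are bounded in modulus by $C$, the Riesz–Thorin theorem gives
$$\|J\|_{p\to p}\le C\beta\qquad(1\le p\le\infty). \tag{2}$$
The Jacobians of a network of depth $\ell$ are $\beta$-sparse for $\beta=\max(d,m)D^{\ell+1}$.

**Subgroup Tests:** Let $\mathbb F(S)$ be the free group on a nonempty finite set $S$. A subgroup test is a rational probability distribution $\mu$ on finitely many challenges. Challenge $i$ consists of a finite set $W_i\subset\mathbb F(S)$ and a list of accepted subsets of $W_i$.

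Given an action of $\mathbb F(S)$ on a nonempty finite set $Y$, draw $i\sim\mu$ and a uniform point $y\in Y$. The value of the action is the probability that $W_i\cap\operatorname{Stab}(y)$ is accepted. The **sofic value** of the test is the supremum of this value over all finite actions.

We use the following theorem without proof. It is the composition of the reduction from the halting problem to tailored games in [7] with the reduction from tailored games to subgroup tests in [6].

**Theorem A.1** (Bowen, Chapman, Lubotzky, Vidick). *From a Turing machine $M$ one can compute a subgroup test and a rational $\lambda\in(0,1)$ such that the sofic value is $1$ if $M$ halts and at most $1-\lambda$ otherwise.*

List the words of all challenges of positive probability as $w_1,\dots,w_q$, and write actions on the right. Say that $y$ **passes** if all these challenges accept it. For a computable set $\mathcal A\subset\{0,1\}^q$, passing means
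$$\big(\mathbf 1[y\cdot w_j=y]\big)_{j=1}^q\in\mathcal A.$$
The fraction of failing points lies between $1-\text{value}$ and $(1-\text{value})/\min_{\mu(i)>0}\mu(i)$. It can therefore be made arbitrarily small if $M$ halts. If $M$ does not halt, it is at least $\lambda$ for every finite action.

## B Proof of Proposition 2.1

On a fixed graph, the Lipschitz constants below are computable. For finite $I$ they are finite maxima. For $I=[0,1]$ and smooth $\sigma$ they are maxima of computable continuous functions on compact sets. For ReLU they are maxima over finitely many linear regions.

The output at $v$ depends only on the inputs within distance $\ell$ and on the subgraph induced by the ball of radius $\ell+1$. Since $\operatorname{Lip}_\infty$ involves one output coordinate at a time, it is determined by graphs with at most $D^{\ell+2}$ vertices. For $\operatorname{Lip}_1$, the triangle inequality reduces the supremum to changes of a single input coordinate. The effect of such a change is determined by a ball of radius $2\ell+1$.

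Let $\kappa(F)$ be the supremum of the change in one output coordinate divided by the change in one input coordinate, with all other inputs fixed. This too is determined by graphs of bounded size, and $\kappa(F)\le\operatorname{Lip}_p(F)$. Changing the input coordinates one at a time gives the entrywise bound
$$|F_G(x)-F_G(x')|\le J|x-x'|,$$
where $J$ is $\beta$-sparse with entries at most $\kappa(F)$. Now apply (2). ∎

## C Proof of Theorem 3.1

The first lemma uses a classical construction of graphs with prescribed local types; compare [15, 10].

**Lemma C.1.** *Given $D$, $\ell\ge1$ and a finite label set $\Sigma$, one can compute finitely many labelled graphs in $\mathcal G_D$, called test graphs, with the following property. The histogram of depth-$\ell$ colours of any $\Sigma$-labelled graph in $\mathcal G_D$ is a nonnegative linear combination of their histograms.*

*Proof.* For $n\in\mathbb R_{\ge0}^{\mathcal C_\ell}$ and $\alpha,\alpha'\in\mathcal C_{\ell-1}$, put
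$$e_n(\alpha,\alpha')=\sum_{c:\ c|_{\ell-1}=\alpha}n(c)\cdot\big(\text{multiplicity of $\alpha'$ in the multiset of $c$}\big).$$
For the histogram of a graph, this counts directed edges from colour $\alpha$ to colour $\alpha'$. Every histogram therefore lies in the rational polyhedral cone defined by $n\ge0$ and $e_n(\alpha,\alpha')=e_n(\alpha',\alpha)$. Integer generators of this cone can be computed. It suffices to realize a positive multiple of each generator $n$.

Create $2n(c)$ vertices of prescribed colour $c$, each carrying the label $c|_0$. Give each of them one half-edge of type $(c|_{\ell-1},\alpha')$ for every entry $\alpha'$ of its multiset. There are equally many half-edges of types $(\alpha,\alpha')$ and $(\alpha',\alpha)$, and an even number of each type $(\alpha,\alpha)$. Pair them accordingly to obtain a multigraph.

The prescribed colours of the neighbours of any vertex, truncated to depth $\ell-1$, form exactly its prescribed multiset. Induction on $j\le\ell$ now shows that the actual depth-$j$ colour of each vertex is the truncation of its prescribed colour.

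To obtain a simple graph, orient the edges and number them $1,\dots,e$. On $V\times\mathbb Z_{2e+1}$, replace edge $i$ from $u$ to $v$ by the edges joining $(u,a)$ to $(v,a+i)$, for all $a$. The residues $\pm1,\dots,\pm e$ are distinct and nonzero, so this covering graph is simple. Coverings preserve colours. ∎

**Lemma C.2.** *Given positive rationals $C,\varepsilon$, an integer $\beta\ge1$ and $1\le p<\infty$, one can compute a finite set $\Sigma_0\subset\mathbb Q$ with the following property. For every $\beta$-sparse matrix $J$ with entries bounded by $C$, some nonzero vector $h$ with entries in $\Sigma_0$ satisfies*
$$\|Jh\|_p\ge(\|J\|_{p\to p}-\varepsilon)\|h\|_p.$$

*Proof.* Fix a rational $\theta\in(0,1)$ and an integer $N\ge2$. Let $f$ be a unit vector attaining the operator norm. Sort its nonzero coordinates into the bands $\theta^{i+1}<|f_v|\le\theta^i$, $i\ge0$.

For some residue modulo $N$, the bands with that residue carry at most $1/N$ of $\|f\|_p^p$. Set these coordinates to zero and call the result $f'$. By (2),
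$$\|Jf'\|_p\ge\|J\|_{p\to p}-C\beta N^{-1/p}.$$

Split $f'=\sum_jf^{(j)}$ according to the remaining blocks of consecutive bands. Within one piece, the moduli of nonzero entries differ by a factor of at most $\theta^{-N}$. Between different pieces they differ by a factor of at least $\theta^{-1}$.

For row $i$ of $J$, let $m_i$ be the largest value of $|f'_v|$ on the support of that row. If $m_i>0$, let $j(i)$ be the piece in which it occurs. Then
$$|(Jf')_i|\le|(Jf^{(j(i))})_i|+C\beta\theta\,m_i,$$
and rows with $m_i=0$ contribute nothing. Column sparsity gives $\sum_im_i^p\le\beta$. Hence
$$\|Jf'\|_p\le\Big(\sum_j\|Jf^{(j)}\|_p^p\Big)^{1/p}+C\beta^2\theta.$$
Since $\sum_j\|f^{(j)}\|_p^p\le1$, some nonzero piece $g$ satisfies
$$\frac{\|Jg\|_p}{\|g\|_p}\ge\|J\|_{p\to p}-C\beta N^{-1/p}-C\beta^2\theta.$$

Rescale $g$ so that its nonzero entries have modulus in $[\theta^N,1]$, and round them towards zero to multiples of $\theta^{N+1}$. The resulting vector $h$ is nonzero, with $\|h\|_p\le\|g\|_p$ and $\|h-g\|_p\le\theta\|g\|_p$. The ratio thus drops by at most a further $C\beta\theta$. Choose $N$ and $\theta$ so that the three losses sum to at most $\varepsilon$, and take $\Sigma_0=\theta^{N+1}\mathbb Z\cap[-1,1]$. ∎

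*Proof of Theorem 3.1.* Suppose first that $I$ is finite. Label each vertex by $(x_v,x'_v)$. For every $\Lambda\ge0$, the quantity
$$\|F_G(x)-F_G(x')\|_p^p-\Lambda^p\|x-x'\|_p^p$$
is a linear function of the histogram of depth-$\ell$ colours. If it is nonpositive on the test graphs of Lemma C.1, it is nonpositive on all graphs. So $\operatorname{Lip}_p(F)$ is the largest ratio among the test graphs with $x\ne x'$.

Now let $I=[0,1]$ and let $\sigma$ be smooth. Write $J_G(x)$ for the Jacobian. By convexity of the input domain,
$$\operatorname{Lip}_p(F)=\sup_{G,x}\|J_G(x)\|_{p\to p}.$$
There are finitely many shapes of radius-$\ell$ balls. We can therefore compute a bound $C$ and a modulus of continuity for the Jacobian entries, valid for all graphs. Choose a finite rational grid $I_0\subset[0,1]$ such that rounding $x$ to the grid changes each entry by at most $\varepsilon/\beta$. By (2), this changes the operator norm by at most $\varepsilon$.

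Take $\Sigma_0$ from Lemma C.2. Let $\Lambda$ be the supremum of $\|J_G(x)h\|_p/\|h\|_p$ over all $G$, all $x$ with entries in $I_0$, and all nonzero $h$ with entries in $\Sigma_0$. Then
$$\Lambda\le\operatorname{Lip}_p(F)\le\Lambda+2\varepsilon.$$

Label each vertex by $(x_v,h_v)$. For every real $s$, the output $F_G(x+sh)_v$ is a function of the depth-$\ell$ colour of $v$. So is its derivative at $s=0$, which is $(J_G(x)h)_v$. As in the finite case, $\Lambda$ is a maximum over the test graphs and is therefore computable. ∎

## D Proof of Proposition 4.2

Let $S$, $w_1,\dots,w_q$, $\mathcal A$ and $\lambda$ be as in Appendix A. We encode actions of $\mathbb F(S)$ as coverings of a fixed graph, in such a way that $w_j$ fixes a point exactly when a certain triangle lifts to a triangle. For the general relation between approximate coverings of complexes and permutation-valued cocycles, see [8].

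### D.1 A complex of bounded degree

Let $R$ be the ladder graph with $|S|$ four-cycles, with an extra leaf $o$ attached to one corner. It has maximum degree three. A choice of spanning tree identifies $\pi_1(R,o)$ with $\mathbb F(S)$. Each $w_j$ is represented by a closed walk
$$o=v_0,v_1,\dots,v_n=o,\qquad n\ge2,$$
that visits $o$ only at its ends.

Let $Q$ be the square complex formed by the product of $R$ with a sufficiently long path. We call the second coordinate the height and identify $o$ with $(o,0)$. Starting at a height $h$, turn the walk above into a cycle $C_j$ in $Q$ as follows.

- For $i=0,\dots,n-1$, traverse the edge $v_iv_{i+1}$ at height $h+i$, moving up one step between consecutive edges.
- Then return to height $h$ along the vertical line over $o$.

This cycle is simple and represents the conjugacy class of $w_j$. Use disjoint ranges of heights for different $j$.

Glue a polygon $\Delta_j$ along each $C_j$. Triangulate it by a zigzag of diagonals, so that each corner meets at most two diagonals and three triangles. The result is a regular cell complex $K$.

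Let $H$ be the graph of the barycentric subdivision of $K$. Its vertices are the cells of $K$, and two cells are adjacent when one is a proper face of the other. Three pairwise adjacent cells form a chain. Hence the triangles of the graph $H$ are exactly the 2-simplices of the subdivision.

A 0-cell meets at most five edges and six squares of $Q$, and at most two diagonals and three triangles of a polygon. A 1-cell has degree at most six in $H$, and a 2-cell has degree at most eight. Thus $H$ is connected and all its degrees lie between $3$ and $16$.

In each $\Delta_j$ choose one triangle $\tau_j$ of $H$ and one vertex $a_j$ of $\tau_j$. Call the $\tau_j$ **test triangles** and all other triangles of $H$ **ordinary**. The polygons are disjoint subcomplexes, so different test triangles are disjoint and no edge joins them. It follows that

$(*)$ every ordinary triangle has a vertex that lies on no test triangle.

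### D.2 Words as walks

Let $K^\circ$ be $K$ with the interiors of the test triangles removed. Removing one interior point of each $\tau_j$ from $K$ gives a space that deformation retracts onto $K^\circ$ and also onto $Q$. Therefore $\pi_1(K^\circ,o)=\mathbb F(S)$. With a suitable orientation, the boundary $\partial\tau_j$ is freely homotopic to $C_j$ in $K^\circ$.

Fix closed walks $\xi_s$ at $o$ in $H$ representing the generators $s\in S$. Let $w_j(\xi)$ be the walk obtained by substituting them into $w_j$. There is a walk $\eta_j$ from $o$ to $a_j$ such that
$$\eta_j\,\partial\tau_j\,\eta_j^{-1}\quad\text{and}\quad w_j(\xi) \tag{3}$$
are homotopic in $K^\circ$ as loops at $o$. These two walks are then related by a finite sequence of **moves**, each of which inserts or deletes a backtrack or the boundary of an ordinary triangle. Exhaustive search finds the orientations, the walks $\eta_j$ and such sequences of moves.

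### D.3 The rule

Number the vertices of $H$ from $1$, and attach a pendant path of length $i$ to the $i$-th vertex. The resulting graph $H^+$ has maximum degree at most $17$ and the same triangles as $H$.

A vertex of $H^+$ is determined by the length of its pendant path and its position on that path. Both can be read from the universal cover. Colour refinement without labels therefore separates all vertices of $H^+$ after some number $r_0$ of rounds, which we find by running it.

Let $G\in\mathcal G_D$. If $v\in V$ has the same unlabelled depth-$r_0$ colour as $a\in H^+$, write $\pi(v)=a$. Call such a vertex $v$ **regular** if

- $v$ and $a$ also have the same unlabelled depth-$(r_0+1)$ colour, and
- $t(v)=t(a)$, unless $a$ lies on a test triangle.

At a regular vertex $v$, the map $\pi$ is a bijection from the neighbours of $v$ to the neighbours of $\pi(v)$. So walks in $H^+$ lift uniquely, forwards and backwards, as long as the lift stays in regular vertices.

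A vertex $v$ is **good** if it is regular and, in case $\pi(v)=o$, the following also holds. Each $\eta_j$ lifts from $v$ through regular vertices to an endpoint $u_j$, and
$$\big(\mathbf 1[t(u_j)=t(a_j)]\big)_{j=1}^q\in\mathcal A. \tag{4}$$
All other vertices are bad.

Each step of a lift selects the unique neighbour with a specified depth-$r_0$ colour. Goodness is therefore a computable function of the depth-$r$ colour for the labels $t(\cdot)$, where $r=r_0+1+\max_j|\eta_j|$.

### D.4 Triangle counts detect closed lifts

Say that a triangle through $\pi(v)$ **closes at $v$** if its boundary lifts from $v$ to a closed walk.

**Lemma D.1.** *Suppose that all vertices within distance two of $v$ are regular. Then every ordinary triangle through $\pi(v)$ closes at $v$. If $\pi(v)=a_j$, then $\tau_j$ closes at $v$ if and only if $t(v)=t(a_j)$.*

*Proof.* If a vertex $u$ and its neighbours are regular, $\pi$ maps the triangles through $u$ injectively to triangles through $\pi(u)$. The image consists of those that close at $u$. Hence all triangles through $\pi(u)$ close at $u$ exactly when $t(u)=t(\pi(u))$.

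Let $\tau$ be an ordinary triangle through $\pi(v)$. By $(*)$, it has a vertex $b$ on no test triangle. Let $u=v$ if $b=\pi(v)$, and otherwise let $u$ be the neighbour of $v$ over $b$. Regularity gives $t(u)=t(b)$, so there is a triangle through $u$ over $\tau$. By uniqueness of lifts, its vertex over $\pi(v)$ is $v$. This proves the first claim.

The second claim follows because $\tau_j$ is the only test triangle through $a_j$. ∎

### D.5 The halting case

Take an action of $\mathbb F(S)$ on a finite set $Y$. Through the homomorphism
$$\pi_1(H^+,o)=\pi_1(H,o)\longrightarrow\pi_1(K^\circ,o)=\mathbb F(S),$$
it defines a covering graph $G$ of $H^+$ whose fibre over $o$ is $Y$. This graph is simple, has maximum degree at most $17$, and has no isolated vertices.

Coverings preserve unlabelled colours, so $\pi$ is the covering map. Ordinary triangles are null-homotopic in $K^\circ$, so they close everywhere. Thus every vertex is regular.

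By (3) and Lemma D.1, condition (4) holds at $y\in Y$ exactly when $y$ passes. The bad vertices are therefore precisely the failing points of $Y$. If $M$ halts, their fraction can be made arbitrarily small.

### D.6 The non-halting case

Choose $\rho$ so that $\rho-2$ is at least the diameter of $H^+$ and at least the length of every walk in the sequences of moves from Section D.2. Put $\beta=D^{\rho+1}$.

Let $G\in\mathcal G_D$ have $b$ bad vertices. Call a vertex **deep** if all vertices within distance $\rho$ of it are good. At most $\beta b$ vertices are not deep.

Let $Y$ be the set of regular vertices over $o$. For $s\in S$, lifting $\xi_s$ through regular vertices defines a partial map from $Y$ to $Y$. It is injective because lifts can be reversed. Extend each of these maps arbitrarily to a permutation of $Y$. Since $\mathbb F(S)$ is free, this defines an action.

Let $y\in Y$ be deep. All walks in our sequences of moves lift from $y$ and stay within distance $\rho-2$ of it. The lift of $w_j(\xi)$ ends at $y\cdot w_j$. By uniqueness of lifts and Lemma D.1, no move changes the endpoint. Consequently
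$$y\cdot w_j=y\iff\tau_j\text{ closes at }u_j\iff t(u_j)=t(a_j).$$
Since $y$ is good, it passes.

Every failing point is thus not deep. As $M$ does not halt, this gives $\lambda|Y|\le\beta b$, which also holds if $Y$ is empty. Every deep vertex lies within distance $\rho$ of $Y$, as one sees by lifting a shortest path to $o$. Therefore
$$|V|\le\beta b+\beta|Y|\le\frac{2\beta^2}{\lambda}\,b.$$
The proposition follows with $\delta=\lambda/(2\beta^2)$. ∎

## E Proof of Lemma 4.3

The matrix $\mathrm{Id}-L_G/(2D)$ is symmetric, stochastic and positive semidefinite. Hence $T_G$ is positive semidefinite, has nonnegative entries, and has norm at most one on $\ell^1$ and on $\ell^\infty$.

If all vertices within distance $k$ of $v$ are good, then $(T_G^k\mathbf 1)_v=1$. Each bad vertex is within distance $k$ of at most $D^{k+1}$ vertices. The first claim now follows from Proposition 4.2.

Suppose that $M$ does not halt. Let $U$ be a nonempty set of good vertices of $G$, and let $\partial U$ be the set of edges leaving it. When the rule is evaluated in the induced subgraph $G[U]$, at least $\delta|U|$ vertices are bad.

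A vertex whose ball of radius $r+1$ in $G$ lies inside $U$ remains good in $G[U]$. Every other vertex of $U$ is within distance $r$ of the inner endpoint of an edge in $\partial U$. Therefore
$$|\partial U|\ge h|U|,\qquad h=\delta/D^{r+1}.$$

We conclude with the usual Cheeger argument [9]. Let $f$ be supported on good vertices. Integrating the last inequality over the level sets $\{f^2>s\}$ and applying Cauchy–Schwarz gives
$$h\|f\|_2^2\le\sum_{uv\in E}|f_u^2-f_v^2|\le\langle f,L_Gf\rangle^{1/2}\big(2D\|f\|_2^2\big)^{1/2}.$$
Thus $\langle f,L_Gf\rangle\ge h^2\|f\|_2^2/(2D)$, and so
$$\|T_G\|_{2\to2}\le1-\frac{h^2}{4D^2}.$$

Put $\theta=2\min(1/p,1-1/p)\in(0,1]$. Interpolation with $\ell^1$ or $\ell^\infty$ gives
$$\|T_G\|_{p\to p}\le\Big(1-\frac{h^2}{4D^2}\Big)^\theta\le1-\frac{\theta h^2}{4D^2}.$$
Take $\gamma=\theta h^2/(4D^2)$. ∎

## F Proofs of Theorems 4.1 and 4.4

**Lemma F.1.** *Given $M$, $k\ge1$ and a rational $\zeta>0$, one can compute a triangle-aware network $F^{M,k,\zeta}$ of depth $r+1+k$ with the following property. On every $G\in\mathcal G_D$, the map*
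$$x\longmapsto F^{M,k,\zeta}_G(x)-T_G^kx,\qquad x\in[0,1]^V,$$
*has entries bounded by $\zeta$ and is $\zeta$-Lipschitz in $\ell^p$. For ReLU it vanishes identically.*

*Proof.* We first describe exact updates. The first round encodes $t(v)$ as a one-hot vector. The sum of the neighbours' one-hot colours determines their multiset, so $r$ further rounds compute the depth-$r$ colour. The input $x_v$ is carried along.

The depth-$r$ colour determines $\deg(v)$ and the indicator $g_v$ of goodness. In the last of these rounds, set $y_v^0=g_vx_v$. Then perform $k$ rounds of
$$y_v^{j+1}=g_v\Big[\Big(1-\frac{\deg(v)}{2D}\Big)y_v^j+\frac1{2D}\sum_{u\sim v}y_u^j\Big].$$
The output is $y^k=T_G^kx$.

In every round, the argument of the update consists of a part $c$ in a finite set of integer vectors and a part $y$ in a bounded box. For fixed $c$, each output coordinate is a rational affine function $A_c(y)$. If $C$ is a rational bound for all $|A_c|$ on the box, that coordinate equals
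$$\sum_{c'}\Big[\operatorname{ReLU}\big(A_{c'}(y)-C\|c-c'\|_1\big)-\operatorname{ReLU}\big(-A_{c'}(y)-C\|c-c'\|_1\big)\Big].$$
This settles the ReLU case.

For smooth $\sigma$, extend each update to a $C^1$ function by using bump functions in $c$. Networks with one hidden layer and a non-polynomial $C^1$ activation are dense in $C^1$ on compact sets [21, Theorem 4.1], and their weights may be taken rational. Approximate each update on a compact neighbourhood of its possible arguments. By the chain rule, the node outputs and their derivatives in $x$ converge uniformly to those of $T_G^kx$.

These uniform errors are computable, since only finitely many ball shapes occur. A search through the networks of this depth therefore finds one for which all errors are below $\zeta/D^{r+k+2}$. The Lipschitz estimate follows from (2). ∎

Combine Lemmas 4.3 and F.1, using the signals $\mathbf 0$ and $\mathbf 1$ for the lower bound. This gives
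$$\operatorname{Lip}_p(F^{M,k,\zeta})\ \begin{cases}\ \ge1-\zeta&\text{if $M$ halts},\\ \ \le(1-\gamma)^k+\zeta&\text{otherwise}.\end{cases} \tag{5}$$
For ReLU, the terms $\zeta$ can be omitted.

*Proof of Theorem 4.1.* In (5), take $\zeta=\varepsilon/2$ and choose $k$ with $(1-\gamma)^k\le\varepsilon/2$. ∎

*Proof of Theorem 4.4.* Let $\mathcal M$ be the set of machines $M$ for which the certifier prints a bound below $1/2$ on some network $F^{M,k,2^{-k}}$ with $k\ge1$. This set is recursively enumerable. By (5), it contains no halting machine.

The non-halting machines are not recursively enumerable, so one of them lies outside $\mathcal M$. For this machine, take
$$F_k=F^{M,k,2^{-k}},\qquad \ell_0=r+1,\qquad c=\max(1-\gamma,1/2).$$
For ReLU, the same argument works with the threshold $1$. ∎

*Proof of Remark 4.5.* Cauchy–Schwarz gives $\|x\|_2^2\le(2/D)\|w\|_2^2$. So the linear map $w\mapsto x$ is nonexpansive, which settles the non-halting case.

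In the halting case, compare $w=\mathbf 0$ with $w=\mathbf 1$ on the graphs of Section D.5. For $w=\mathbf 1$ we have $T_G^kx\ge D^{-1}T_G^k\mathbf 1$ entrywise, while $\|w\|_2^2\le D|V|$. Lemmas 4.3 and F.1 give the stated lower bound. ∎

## G Proof of Theorem 5.1

Put $\zeta=1/(8B)$. For each machine $M$, compute $k$ with $(1-\gamma)^k\le\zeta$ and define
$$\Phi^M=B\,\big(2F^{M,k,\zeta}-1\big).$$
The outputs of $\Phi^M$ are within $1/4$ of $B(2T_G^kx-\mathbf 1)$, so they are bounded in modulus by $B+1$. If $M$ does not halt, (5) gives $\operatorname{Lip}_p(\Phi^M)\le4B\zeta\le1$.

Let $\mathcal M$ be the set of machines for which some $\Psi\in\mathcal F$ satisfies $\operatorname{dist}(\Phi^M,\Psi)<B-1$. The distance between two networks is a maximum over finitely many ball shapes and compact input sets, so it is computable. Since $\mathcal F$ can be listed, $\mathcal M$ is recursively enumerable.

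Suppose that $M\in\mathcal M$ halts, and let $\Psi$ be a witness. At every vertex with $(T_G^k\mathbf 1)_v=1$,
$$\Psi_G(\mathbf 1)_v-\Psi_G(\mathbf 0)_v\ge2B-\tfrac12-2(B-1)=\tfrac32.$$
By Lemma 4.3, such vertices can form a fraction of the graph arbitrarily close to one. Hence $\operatorname{Lip}_p(\Psi)\ge3/2$, which contradicts $\Psi\in\mathcal F$.

So $\mathcal M$ is a recursively enumerable set of non-halting machines, and it must omit some non-halting machine $M$. The network $\Phi=\Phi^M$ has the required properties. ∎

## H Proof of Theorem 6.1

It suffices to prove the approximation statement of Lemma F.1 for mean outputs, with four additional rounds.

Encode $\omega_v$ as a one-hot vector and apply neighbour summation three times. At $v$, the coordinate with index $\omega_v$ now counts the walks of length three from $v$ that end at a vertex labelled $\omega_v$. If the labels in the ball of radius three around $v$ are distinct, this count is $2t(v)$. Halve it, round down and truncate to $\{0,\dots,D^2\}$. Use the result in place of $t(v)$ in the exact updates of Lemma F.1.

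For each $\omega$, these updates compute $A_G(\omega)x$. The entries of the matrix $A_G(\omega)$ lie in $[0,1]$ and vanish between vertices at distance greater than $k$. Its row at $v$ equals the corresponding row of $T_G^k$ whenever the labels are distinct on the ball of radius $k+r+3$ around $v$.

With $\beta=D^{k+r+4}$, this event fails with probability at most $\beta^2/N$. The matrix $\mathbb EA_G(\omega)-T_G^k$ is therefore $\beta$-sparse with entries bounded by $\beta^2/N$. By (2), its norms on $\ell^p$ and $\ell^\infty$ are at most $\beta^3/N$. Choose $N$ so that this is at most $\zeta/2$.

All updates again have a finite discrete part and are affine in a bounded continuous part. As in Lemma F.1, they are realized exactly by ReLU networks. With a smooth activation they are realized up to an error of $\zeta/2$ in both value and Lipschitz constant, uniformly in $\omega$. Taking expectations preserves these bounds.

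Thus (5) holds for the mean outputs, and the proofs of Theorems 4.1 and 4.4 apply unchanged. ∎
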